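# A short proof of the asymptotic variance of stochastic gradient methods for generalized linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Toulis, Airoldi and Rennie (2014) showed that stochastic gradient descent (SGD) in a generalized linear model (GLM) has the same asymptotic variance with explicit and with *implicit* updates, and they computed that variance. We give a short proof of their theorem with no added hypothesis. Both updates satisfy one exact variance identity, whose entries decouple in an eigenbasis of the Fisher information. A scalar lemma, proved in a few lines, then gives the limit and also their theorem on the bias. Separately, we show that for the implicit update their assumptions on the remainder terms can be dropped altogether.

## 1. Introduction

Stochastic gradient descent applies the stochastic approximation method of Robbins & Monro (1951) to a log-likelihood, one observation at a time. The *standard* procedure evaluates the gradient at the current estimate. The *implicit* procedure evaluates it at the new estimate, and is thus a stochastic form of the proximal point method (Rockafellar, 1976). The main result of Toulis, Airoldi & Rennie (2014), henceforth TAR, is their Theorem 4.2: in a canonical GLM the two procedures have the same asymptotic variance, which has a closed form.

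Limits of this form go back to Chung (1954), Sacks (1958) and Fabian (1968). TAR reach theirs through a lemma on matrix recursions. Its proof expands ordered matrix products, bounds them by a result of Polyak & Juditsky (1992), sums by parts, and applies Kronecker's lemma twice. The argument is adapted to a second recursion for the implicit update, and a corollary rescales both recursions.

Toulis & Airoldi (2017) give a longer treatment for more general models. They assume global Lipschitz continuity and strong convexity, which Asi & Duchi (2019) observe to be incompatible. Later central limit theorems cover averaged implicit iterates (Asi & Duchi, 2019), the last implicit iterate under global smoothness and curvature conditions (Lee et al., 2022), and trajectories of standard SGD (Flamand & Brunel, 2026). These give convergence in distribution, which does not imply convergence of variances.

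Our contributions are the following:

(i) We prove the bias and variance theorems of TAR for both procedures at once (Theorems 3.1 and 3.2). We keep their first step, which is to take moments of the update. Everything after it is replaced by one scalar inequality of Chung's type (Lemma 3.1). That lemma and Section 3.2 are the entire proof of the main theorem.

(ii) The remainder in TAR's assumption can be read in two ways for the implicit procedure. Theorem 3.2 uses the reading on which their proof relies. We also show that the implicit conclusions hold with no assumption on the remainder, and hence under either reading (Theorem 3.3). To our knowledge this stronger result is new. It is not used in (i).

## 2. Preliminaries

The observations $(x_n,y_n)\in\mathbb R^p\times\mathbb R$ are i.i.d. Given $x_n$, the outcome has density

$$\exp\left(\frac{\eta y-b(\eta)}{\psi}\right)c(y,\psi),\qquad \eta=x_n^\intercal\theta^*,\quad \psi>0 .$$

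The function $b$ is smooth and convex on $\mathbb R$, and $h=b'$ is the transfer function. The conditional mean and variance of $y_n$ are $h(\eta)$ and $\psi h'(\eta)$ (Nelder & Wedderburn, 1972). With $\mathcal I(\theta^*)$ the Fisher information, put

$$z_n(\theta)=h(x_n^\intercal\theta)x_n,\qquad \xi_n=y_nx_n-z_n(\theta^*),\qquad H=\mathbb E\big(h'(x_n^\intercal\theta^*)x_nx_n^\intercal\big)=\psi\mathcal I(\theta^*).$$

Then

$$\mathbb E(\xi_n\mid x_n)=0,\qquad \operatorname{Var}(\xi_n)=\psi H. \tag{1}$$

For fixed $\theta$, let $r(\theta)=\mathbb E z_n(\theta)$. As in TAR, $r$ may be differentiated under the expectation at $\theta^*$, and its Jacobian $H$ is positive-definite. Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $H$. Norms are Euclidean or operator norms.

**Definition 2.1.** *From a fixed $\theta_0$ and with learning rates $a_n$, the SGD procedures are*

$$\theta_n=\theta_{n-1}+a_n\big(y_nx_n-z_n(\theta_m)\big), \tag{2}$$

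*where $m=n-1$ for standard SGD and $m=n$ for implicit SGD.*

The index $m$ keeps this meaning throughout. The implicit equation has a unique solution, because it is the first-order condition for minimizing a strongly convex function.

## 3. Statistical analysis

Let $\mathbf b_n=\mathbb E\theta_n-\theta^*$ and $V_n=\operatorname{Var}(\theta_n)$. Define the remainder $\epsilon_m$ and the matrix $U_m$ by

$$\mathbb E\big(z_n(\theta_m)\mid\theta_m\big)=r(\theta^*)+H(\theta_m-\theta^*)+\epsilon_m,\qquad U_m=\operatorname{Cov}(\theta_m,\epsilon_m). \tag{3}$$

Following TAR, a sequence $\gamma_n\ge0$ is *$a_n$-convergent* if $\sum a_n\gamma_n<\infty$.

**Assumption 3.1.** *(a) The rates $a_n>0$ decrease, $\sum a_n=\infty$, $\sum a_n^2<\infty$, and $a_{n-1}/a_n=1+a_n/\alpha+O(a_n^2)$ for some $\alpha>0$.*

*(b) The vectors $\theta_n$, $z_n(\theta_m)$ and $z_n(\theta^*)$ have finite variances, and the following are $a_n$-convergent:*

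*(i) $\|\mathbb E\epsilon_n\|$ and $\|U_n\|/a_n$;*

*(ii) for standard SGD, the norm of $W_n=\operatorname{Var}\big(z_n(\theta_{n-1})-z_n(\theta^*)\big)$;*

*(iii) for implicit SGD, the norm of $W_n=\operatorname{Var}\big(z_n(\theta^*)\big)-\operatorname{Var}\big(z_n(\theta_n)\big)$.*

**Discussion.** This is Assumption 4.1 of TAR in the form in which their proofs use it. They also assume $\theta_n\to\theta^*$, which we do not need. They write the first series in (i) as $\|\epsilon_n\|$ and use it to control $\mathbb E\epsilon_n$. That series matters only for the bias. By (a), shifting an index by one does not affect $a_n$-convergence.

TAR define $r$ by conditioning on its argument, and their proofs take $r(\theta_m)$ to be the left side of (3). One could instead substitute $\theta_m$ into the deterministic function $r$. The two readings agree for standard SGD. They can differ for implicit SGD, where $\theta_n$ depends on $x_n$. Section 3.3 covers that case under both.

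The next lemma is a variant of a classical one (Chung, 1954; see also Venter, 1966).

**Lemma 3.1.** *Let Assumption 3.1(a) hold, and let $q\ge0$ and $\kappa>q/\alpha$. Suppose that a real sequence satisfies, for large $n$,*

$$w_n\le(1-\kappa_na_n)w_{n-1}+a_n^{q+1}(\beta_n+\gamma_n), \tag{4}$$

*where $\kappa_n\to\kappa$, $\beta_n\to\beta$, and $|\gamma_n|$ is $a_n$-convergent. Then*

$$\limsup\, w_n/a_n^q\le\beta/(\kappa-q/\alpha).$$

*If (4) is an equality, then $w_n/a_n^q$ converges to this bound. In particular, it does so if*

$$w_n=w_{n-1}-\kappa a_nw_m+a_n^{q+1}(\beta+\gamma_n). \tag{5}$$

*Proof.* Write $(1-\kappa_na_n)(a_{n-1}/a_n)^q=1-c_na_n$, so that $c_n\to c=\kappa-q/\alpha>0$. Fix $M>\beta/c$ and let $t_n=w_n/a_n^q-M$. For large $n$ we have $\beta_n\le c_nM$ and $0<c_na_n<1$, so (4) gives $t_n\le(1-c_na_n)t_{n-1}+a_n|\gamma_n|$. Hence, for large $N$ and $n>N$,

$$t_n\le t_N\prod_{k=N+1}^n(1-c_ka_k)+\sum_{k>N}a_k|\gamma_k| .$$

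The product tends to zero because $\sum a_k=\infty$. Letting $n\to\infty$ and then $N\to\infty$ gives $\limsup t_n\le0$, which proves the bound. In the case of equality, apply it to $-w_n$ as well. Finally, (5) is such an equality, after division by $1+\kappa a_n$ when $m=n$. □

### 3.1. Asymptotic bias

**Theorem 3.1** (TAR, Theorem 4.1). *Under Assumption 3.1, both procedures satisfy*

$$\mathbf b_n=\mathbf b_{n-1}-a_n\psi\mathcal I(\theta^*)\mathbf b_m-a_n\mathbb E\epsilon_m\qquad\text{and}\qquad\mathbf b_n\to0 .$$

*Proof.* Take expectations in (2), using (1) and (3). In an eigenbasis of $H$, coordinate $i$ of the result is (5) with $q=0$, $\kappa=\lambda_i$ and $\beta=0$. □

### 3.2. Asymptotic variance

**Theorem 3.2** (TAR, Theorem 4.2). *Let Assumption 3.1 hold and let $2\psi\mathcal I(\theta^*)-I/\alpha$ be positive-definite. Then, for both standard and implicit SGD,*

$$V_n/a_n\to\Sigma:=\alpha\psi^2\big(2\alpha\psi\mathcal I(\theta^*)-I\big)^{-1}\mathcal I(\theta^*).$$

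*Proof.* Arrange the two updates as

$$\begin{aligned}
\text{standard:}&\quad \theta_n=\big[\theta_{n-1}-a_n\big(z_n(\theta_{n-1})-z_n(\theta^*)\big)\big]+a_n\xi_n,\\
\text{implicit:}&\quad \theta_n+a_nz_n(\theta_n)=\big[\theta_{n-1}+a_nz_n(\theta^*)\big]+a_n\xi_n .
\end{aligned}$$

Each bracket is a function of $(\theta_{n-1},x_n)$, so by (1) it is uncorrelated with $\xi_n$. Also, $z_n(\theta^*)$ is independent of $\theta_{n-1}$. When we take variances, the only cross term involving an iterate is therefore $\operatorname{Cov}(\theta_m,z_n(\theta_m))$, which equals $V_mH+U_m$ by (3). Both lines give the exact identity

$$V_n=V_{n-1}-a_n(HV_m+V_mH)+a_n^2(\psi H+R_n), \tag{6}$$

where $R_n=W_n-(U_m+U_m^\intercal)/a_n$. By assumption, $\|R_n\|$ is $a_n$-convergent.

In an orthonormal eigenbasis of $H$, entry $(i,j)$ of (6) is (5) with $q=1$, $\kappa=\lambda_i+\lambda_j>1/\alpha$ and $\beta=\psi H_{ij}$. Thus

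$$\frac{(V_n)_{ij}}{a_n}\to\frac{\psi H_{ij}}{\lambda_i+\lambda_j-1/\alpha}.$$

Since $H$ is diagonal in this basis, these are the entries of $\alpha\psi(2\alpha H-I)^{-1}H=\Sigma$. □

This completes the proof of the main theorem. Passing to an eigenbasis is classical in stochastic approximation (Sacks, 1958; Fabian, 1968). Here it also removes a defect in TAR's recursions (27) and (28), which have $2HV_m$ in place of $HV_m+V_mH$, although $H$ and $V_m$ need not commute.

### 3.3. Stability

We now go beyond the theorem of TAR. Standard SGD needs some condition like Assumption 3.1(b). For example, take the normal model with $p=1$, $\theta_0\ne\theta^*$ and $\mathbb Ex_n^2<\infty=\mathbb Ex_n^4$. Then for every $n\geq 1$,

$$\mathbb E(\theta_n-\theta^*)^2\ge\mathbb E(1-a_nx_n^2)^2\,\mathbb E(\theta_{n-1}-\theta^*)^2=\infty .$$

The implicit procedure is stable enough to need no such condition.

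**Theorem 3.3.** *Let Assumption 3.1(a) hold and let $2\psi\mathcal I(\theta^*)-I/\alpha$ be positive-definite. Then implicit SGD satisfies $V_n/a_n\to\Sigma$ and $\mathbf b_n=o(\sqrt{a_n})$.*

Write $e_n=\theta_n-\theta^*$. For one observation, with the index $n$ dropped, define the convex function

$$B(e)=b(\eta+x^\intercal e)-b(\eta)-h(\eta)x^\intercal e\ \ge0 .$$

An implicit step with rate $a$ sends an error $e$ to the solution $e^+$ of

$$e^+=e+a(\xi-d),\qquad d=\nabla B(e^+). \tag{7}$$

Convexity gives $d^\intercal e^+\ge0$, and so

$$\|e^+\|^2+a^2\|d\|^2\le\|e+a\xi\|^2 . \tag{8}$$

In particular, every $e_n$ has finite variance. For fixed $e$ and $a>0$, we measure the distance from a linear step by

$$\rho(e,a)=\|\mathbb E(d-He)\|^2+a\,\mathbb E\|d-He\|^2 .$$

The next two lemmas say that $\rho$ is small near the origin and that the error is rarely far from the origin. They are proved after Section 4.

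**Lemma 3.2.** *As $(e,a)\to(0,0)$, we have $\rho(e,a)=o(\|e\|^2+a)$.*

**Lemma 3.3.** *Under Assumption 3.1(a), implicit SGD satisfies $\mathbb E\big(\|e_n\|^2\,\mathbf 1\{\|e_n\|>2\delta\}\big)=o(a_n^3)$ for every $\delta>0$.*

*Proof of Theorem 3.3.* As in Polyak & Juditsky (1992), we compare with a linear recursion. Let $u_0=0$ and $u_n=(I-a_nH)u_{n-1}+a_n\xi_n$, so that $\mathbb Eu_n=0$. In the eigenbasis, entry $(i,j)$ of $\operatorname{Var}(u_n)$ satisfies

$$w_n=(1-\lambda_ia_n)(1-\lambda_ja_n)w_{n-1}+a_n^2\psi H_{ij}.$$

Lemma 3.1 gives $\operatorname{Var}(u_n)/a_n\to\Sigma$. It therefore suffices to show that $D_n=\mathbb E\|e_n-u_n\|^2$ is $o(a_n)$.

By (7),

$$e_n-u_n=(I-a_nH)(e_{n-1}-u_{n-1})-a_n(d_n-He_{n-1}).$$

Let $\rho_n=\mathbb E\rho(e_{n-1},a_n)$. Take squared norms, condition the cross term on the past, and apply Cauchy–Schwarz. For large $n$ this gives

$$D_n\le(1-\lambda_1a_n)^2D_{n-1}+2a_n\sqrt{D_{n-1}\rho_n}+a_n\rho_n . \tag{9}$$

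Fix $\tau>0$. By Lemma 3.2 there is $\delta>0$ such that $\rho(e,a)\le\tau(\|e\|^2+a)$ for $\|e\|\le2\delta$ and small $a$. For $\|e\|>2\delta$ and $a\le1$, (8) gives $\rho(e,a)\le C_\delta\|e\|^2/a^2$. Lemma 3.3 then yields

$$\rho_n\le\tau\big(\mathbb E\|e_{n-1}\|^2+a_n\big)+o(a_n).$$

Since $\tau$ is arbitrary and $\mathbb E\|e_{n-1}\|^2\le2D_{n-1}+O(a_n)$, we have $\rho_n=o(D_{n-1}+a_n)$. Thus (9) becomes

$$D_n\le\big(1-(2\lambda_1+o(1))a_n\big)D_{n-1}+o(a_n^2).$$

Lemma 3.1, with $q=1$ and $\beta=0$, gives $D_n=o(a_n)$. □

## 4. Conclusion

The variance recursions of standard and implicit SGD have the same form, and differ in whether the drift acts at time $n-1$ or at time $n$. Entry by entry, this difference is a scalar factor that does not affect the limit. The theorem of TAR therefore follows from one identity and one scalar inequality. For the implicit procedure, convexity and the exponential family structure also make the assumptions on the remainder unnecessary.

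## Proof for Lemma 3.2

*Proof.* Let $A=\nabla^2B(0)=h'(\eta)xx^\intercal$, so that $\mathbb EA=H$, and let $F=\mathbb EB$. We have $B(e)=\int_0^1e^\intercal\nabla B(te)\,dt$ with a nonnegative integrand. Also $\mathbb E\nabla B(e)=r(\theta^*+e)-r(\theta^*)=He+o(\|e\|)$. Tonelli's theorem gives

$$F(e)=\tfrac12e^\intercal He+o(\|e\|^2). \tag{10}$$

Put $s=(\|e\|^2+a)^{1/2}$. By compactness, it suffices to prove $\rho/s^2\to0$ along sequences for which $s\to0$ and $e/s$ converges to some $v$.

For a fixed observation, (8) gives $e^+=O(s)$, and hence $d=Ae^++o(s)$. By (7), $e^+-e=O(s^2)$. Therefore, pointwise,

$$d/s\to Av,\qquad a\|d\|^2/s^2\to0 . \tag{11}$$

To dominate these quantities, let $w$ range over the $2p$ signed coordinate vectors. Convexity, $B\ge0$ and (7) give

$$B(e+sw)\ge d^\intercal(e+sw-e^+)=s\,d^\intercal w+a\,d^\intercal(d-\xi)\ge s\,d^\intercal w+\tfrac a2\big(\|d\|^2-\|\xi\|^2\big).$$

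Some $w$ has $d^\intercal w\ge\|d\|/\sqrt p$. Since $a\le s^2$, it follows that

$$\frac{\|d\|}{s\sqrt p}+\frac{a\|d\|^2}{2s^2}\le G:=\frac{\|\xi\|^2}{2}+\sum_w\frac{B(e+sw)}{s^2}.$$

Pointwise, $G\to G_\infty=\frac12\|\xi\|^2+\frac12\sum_w(v+w)^\intercal A(v+w)$. By (10), $\mathbb EG\to\mathbb EG_\infty<\infty$.

We use dominated convergence in the form of Pratt (1960): if $|X_k|\le G_k$, $X_k\to X$ and $G_k\to G_\infty$ almost surely, and $\mathbb EG_k\to\mathbb EG_\infty<\infty$, then $\mathbb EX_k\to\mathbb EX$. Applied to (11), it gives $\mathbb Ed/s\to Hv$ and $a\mathbb E\|d\|^2/s^2\to0$. Hence

$$\rho/s^2\le\|\mathbb Ed/s-He/s\|^2+2a\mathbb E\|d\|^2/s^2+2a\|H\|^2\to0 .\qquad\square$$

## Proof for Lemma 3.3

The proof is an exponential drift argument in the manner of Hajek (1982). The choice of a power times an exponential as Lyapunov function follows Gadat & Panloup (2017), who use it for explicit updates under tail conditions on the noise. Here the model itself supplies the tail bound.

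*Proof. Step 1: a step cannot move far outward.* Let $f(e)=B(e)-\xi^\intercal e$ and $L=-\inf_ef(e)\ge0$. We bound $L$ by the argument of Chernoff (1952).

Given $x$, the likelihood ratio $\exp(-f(e)/\psi)$ has mean one. For $t\ge0$, the set $\{y:-f(e)>\psi t\}$ thus has probability at most $\exp(-t)$. It is empty or an open half-line. Half-lines with the same direction are nested, so taking the union over $e$ gives

$$P(L>\psi t)\le2\exp(-t). \tag{12}$$

By (7), $e=e^++a\nabla f(e^+)$. By convexity and $f(0)=0$, we have $\nabla f(e^+)^\intercal e^+\ge f(e^+)\ge-L$. Expanding $\|e\|^2$, as in the usual proximal estimate (Asi & Duchi, 2019, Lemma 3.3), yields

$$\|e^+\|^2\le\|e\|^2+2aL,\qquad\text{and hence}\qquad\|e^+\|\le\max(\|e\|,\delta)+aL/\delta . \tag{13}$$

*Step 2: the drift points inward.* Let $Z=(\|e^+\|-\|e\|)/a$. We claim that for some $c>0$,

$$\mathbb E\exp(tZ)\le1-ct\qquad\text{whenever }\|e\|\ge\delta\text{ and }a,t\in(0,c]. \tag{14}$$

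The map $e\mapsto e^+$ is nonexpansive, because $\nabla f$ is monotone. With $\hat e=\delta e/\|e\|$, this gives $\|e^+\|\le\|\hat e^+\|+\|e\|-\delta$. So $Z$ at $e$ is at most $Z$ at $\hat e$, and we may assume $\|e\|=\delta$.

If (14) failed for every $c$, there would be a sequence with $a,t\to0$ and $e\to v$, where $\|v\|=\delta$, along which $Y=(\exp(tZ)-1)/t$ satisfies $\liminf\mathbb EY\ge0$. For a fixed observation, $e^+$ stays bounded by (8), so $e^+=e-a\nabla f(e^+)\to v$. Therefore

$$\lim Y=\lim Z=-v^\intercal\nabla f(v)/\delta\le-f(v)/\delta .$$

The quantity $Y$ is nondecreasing in both $t$ and $Z$, and $Z\le L/\delta$ by (13). For $t\le\delta/(2\psi)$ we thus have $Y\le(2\psi/\delta)\exp(L/(2\psi))$, which is integrable by (12). Fatou's lemma gives $\limsup\mathbb EY\le-F(v)/\delta$. But $F(v)>0$ by (10) and convexity. This contradiction proves (14).

*Step 3: the Lyapunov function.* Choose $K$ with $cK>3/\alpha$, and put

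$$\phi(w)=\max(w,0)^{10}\exp(Kw),\qquad S_n=\|e_n\|-\delta .$$

By (13), $\|e_n\|^2\le\|e_0\|^2+2\sum_{k\le n}a_kL_k$. Together with (12), this shows that every $\mathbb E\phi(S_n)$ is finite. Now take $n$ large and condition on the past.

If $S_{n-1}\ge\sqrt{a_n}$, then $S_n=S_{n-1}+a_nZ$, and the inequality $\max(1+z,0)\le\exp(z)$ gives

$$\phi(S_n)\le\phi(S_{n-1})\exp(tZ),\qquad t=a_n(K+10/S_{n-1}).$$

Here $Ka_n\le t\le Ka_n+10\sqrt{a_n}$. By (14), the conditional mean of $\phi(S_n)$ is at most $(1-cKa_n)\phi(S_{n-1})$.

If $S_{n-1}<\sqrt{a_n}$, then (13) gives $S_n\le\sqrt{a_n}\,(1+L_n/\delta)$. By (12), the conditional mean of $\phi(S_n)$ is $O(a_n^5)$, uniformly in the past.

Combining the two cases,

$$\mathbb E\phi(S_n)\le(1-cKa_n)\mathbb E\phi(S_{n-1})+O(a_n^5).$$

Lemma 3.1, with $q=3$ and $\beta=0$, gives $\mathbb E\phi(S_n)=o(a_n^3)$. The result follows because $\|e_n\|^2\le4\delta^{-8}\phi(S_n)$ whenever $\|e_n\|>2\delta$. □
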